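# Chaotic flows with prescribed covariance, and the limits of second-order non-reversibility as a signature of dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagged covariance, and especially its asymmetry in time, is often used as evidence that neural activity is generated by an autonomous dynamical system. We ask which covariance functions such a system can have. We consider kernels whose spectral density is continuous almost everywhere and lies between two positive multiples of the spectrum of a smooth, rapidly decaying, full-rank filter. In every dimension $M\ge3$, we prove that each such kernel is exactly, at all lags, the covariance of the full state of a smooth autonomous flow under a compactly supported ergodic measure of positive entropy. Three dimensions are necessary. A single vector field serves all kernels between the two given bounds, and it can be chosen so that its trajectories on a given time window are arbitrarily close in law to the corresponding Gaussian processes. For any one kernel, the field can be modified so that an open set of initial states produces that kernel as a time average. The class includes the reversible prior of Gaussian process factor analysis, and the non-reversible squared-exponential priors of Rutten et al. (2020) with $|\alpha|<1$. In the opposite direction, we prove that a compactly supported ergodic measure of a $C^2$ flow has zero entropy whenever its non-reversibility index takes the maximal value 1.

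## 1 Introduction

A central hypothesis in systems neuroscience is that some neural populations generate their activity by following a low-dimensional flow field. Much of the evidence for it is second-order: the rotations reported in motor cortex (Churchland et al., 2012), for example, are read from the covariance between states and velocities. Weighing this evidence requires knowing what autonomy implies about covariance.

One line of work builds the expected implications into a statistical model. Gaussian process factor analysis (GPFA; Yu et al., 2009) uses a prior that is symmetric in time. Rutten et al. (2020) noted that a flow never retraces a trajectory backwards. They introduced an index $\zeta\in[0,1]$ of second-order non-reversibility, and constructed kernels attaining every value of it, for use in a model called GPFADS. They also observed that samples from these priors cross themselves, and asked whether kernels more general than the cosine can express the absence of crossings.

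Another line of work starts from the desired statistics and designs a deterministic system to match. One-dimensional chaotic maps have been constructed for particular families of autocorrelations (Sakai and Tokumaru, 1980; Baranovsky and Daems, 1995), or fitted numerically (Diakonos et al., 1999). Deterministic and stochastic models can also be indistinguishable at a fixed resolution (Ornstein and Weiss, 1991). These results do not decide whether a given matrix-valued kernel is the exact covariance of the state of a differential equation. The difficulty is that a state must determine its own past and future, and that the changes needed to achieve this disturb the covariance at a continuum of lags.

Here we solve this inverse problem for kernels whose spectral density is almost everywhere continuous and comparable to that of a smooth full-rank filter (Section 3.1). In dimension at least three, every such kernel belongs to a smooth, bounded, ergodic and chaotic motion, with no hidden variables (Theorem 1). Within this class, therefore, no function of the covariance separates autonomous dynamics from filtered noise. We then show that chaos imposes one restriction on the index: for bounded ergodic motions of $C^2$ flows, positive entropy implies $\zeta<1$ (Theorem 2). For squared-exponential GPFADS kernels with two or more planes and a common non-reversibility parameter $\alpha$, the two results meet. A chaotic realization exists if and only if $|\alpha|<1$.

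## 2 Background: kernels, flows and non-reversibility

**Notation** We write $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$, use a superscript $*$ for the conjugate transpose, and order Hermitian matrices by positive semi-definiteness. A centered stationary process in $\mathbb R^M$ has kernel $K$ and spectral density $S$ if
$$K(\tau)=\mathbb E\big[x(t+\tau)x(t)^\top\big]=\frac1{2\pi}\int e^{i\omega\tau}S(\omega)\,d\omega,\qquad S(-\omega)=\overline{S(\omega)}.$$

The non-reversibility index of a nonzero square-integrable kernel is given by
$$\zeta^2=\frac{\int\|K(\tau)-K(-\tau)\|_{\rm F}^2\,d\tau}{\int\|K(\tau)+K(-\tau)\|_{\rm F}^2\,d\tau}
=\frac{\int(\operatorname{Tr}S^2-\operatorname{Tr}S\bar S)\,d\omega}{\int(\operatorname{Tr}S^2+\operatorname{Tr}S\bar S)\,d\omega}.\tag{1}$$
Thus $\zeta=1$ exactly when $\operatorname{Tr}S\bar S=0$ almost everywhere (a.e.).

By a *GPFADS kernel* we mean a block-diagonal kernel with planar blocks
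$$A^{1/2}\big(f(\tau)I_2+\alpha\,\mathcal H[f](\tau)J\big)A^{1/2},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad|\alpha|\le1.\tag{2}$$
Here $A$ is positive definite, $f$ is a scalar kernel and $\mathcal H$ is the Hilbert transform. This is Eq. 9 of Rutten et al. (2020) with a nonsingular instantaneous covariance.

Let $F$ be a vector field on $\mathbb R^M$ with flow $\varphi_t$, and let $\mu$ be a compactly supported, ergodic invariant probability measure. We say that $(F,\mu)$ *realizes* $K$ if $x(t)=\varphi_t(x(0))$, with $x(0)\sim\mu$, has covariance $K$. The realization is *chaotic* if $\mu$ has positive Kolmogorov–Sinai entropy. Ergodicity means that almost every single trajectory has time-averaged covariance $K$. It excludes the easy device of mixing circular orbits of different frequencies across trials.

## 3 Kernels of autonomous flows

### 3.1 A class of kernels

A *pulse* is a smooth function $h$ such that
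$$\|h\|_k=\max_{j\le k}\sup_t e^{k|t|}\,|h^{(j)}(t)|<\infty\quad\text{for every }k.$$
A *filter* is a real $M\times m$ matrix $G$ of pulses such that $\hat G(\omega)$ has rank $M$ at every real $\omega$. For $\kappa\ge1$, let $\mathcal K(G,\kappa)$ be the set of kernels with an a.e. continuous spectral density satisfying
$$\kappa^{-1}\hat G\hat G^*\le S\le\kappa\,\hat G\hat G^*\quad\text{at every }\omega.\tag{3}$$
Only the envelope is required to be regular. The density itself may jump, so $K$ need not be integrable.

Envelopes are easy to supply. Let $E(\omega)>0$ be even, with $\log E$ Lipschitz and all moments finite, and set $\hat g=\sqrt E*e^{-\omega^2}$. The Lipschitz condition keeps $\hat g^2/E$ between two positive constants. Moreover, $g$ is a Gaussian times a function with bounded derivatives of all orders. Hence $gI_M$ is a filter with spectrum comparable to $EI_M$.

### 3.2 Exact realization

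**Theorem 1.** *Let $M\ge3$, let $G$ be a filter, and let $\kappa\ge1$ and $T,\varepsilon>0$. There are a compactly supported $C^\infty$ vector field $F$ on $\mathbb R^M$ and a compact, uniformly hyperbolic invariant set $\Omega$ such that the following hold for every $K\in\mathcal K(G,\kappa)$.*

*(a) There is an ergodic invariant measure $\mu_K$ on $\Omega$, with mean zero and positive entropy, such that $(F,\mu_K)$ realizes $K$.*

*(b) Under $\mu_K$, the law of $x$ in $C([0,T],\mathbb R^M)$ is within $\varepsilon$ of $\mathcal{GP}(0,K)$ in the bounded-Lipschitz metric.*

*(c) There is a compactly supported $C^\infty$ field $F_K$, equal to $F$ near $\Omega$, with a nonempty open set of initial states whose empirical measures converge to $\mu_K$. From each of these states, for all $\tau$,*
$$\lim_{t_1\to\infty}\frac1{t_1}\int_0^{t_1}x(t+\tau)x(t)^\top dt=K(\tau).$$

The field $F$ does not depend on $K$. The same flow can therefore display a kernel, its time reverse and their reversible average, provided these lie in the class. Only the distribution of initial states changes.

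Since $F$ is globally Lipschitz, its trajectories never cross, within or between trials. Their tangling in the sense of Russo et al. (2018) is at most $\operatorname{Lip}(F)^2$. Every kernel in the class is thus a kernel of non-crossing trajectories, once exact Gaussianity is relaxed as in (b).

### 3.3 How the flow is built

We first write the signal as a sum of pulses selected by a sequence of letters from a finite alphabet. The pulses are fixed, and the spectrum is set entirely by the law of the sequence (Appendix A). The sequences label the points of a horseshoe, on which the signal is a smooth function (Appendix B).

We then add a small correction that turns this function into an embedding, so that the signal becomes a state (Appendix C). The correction is modulated by independent signs. This makes it uncorrelated with the original signal, and confines its effect on the spectrum to a finite-dimensional space. Brouwer's theorem then lets us cancel that effect exactly by adjusting the law of the sequence (Appendix D). Part (c) is proved in Appendix E.

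### 3.4 Maximal non-reversibility excludes chaos

The lower bound in Eq. 3 cannot simply be dropped. We prove the following in Appendix F.

**Theorem 2.** *Suppose that $K$ has a chaotic realization by a $C^2$ vector field, in any dimension. Then the density of the absolutely continuous part of its spectral measure is nonzero at almost every frequency. If $K$ is square-integrable, then $\zeta<1$.*

## 4 Applications

### 4.1 The GPFA and GPFADS priors

The GPFA prior has independent squared-exponential coordinates, so $S=\hat G\hat G^*$ for a diagonal Gaussian filter. For $M\ge3$ it therefore has a smooth chaotic realization, although $\zeta=0$ and every cross-covariance vanishes at every lag.

**Corollary 3.** *Consider GPFADS kernels with at least two planes. In each plane, fix $A$ and fix $f$ to be a squared-exponential, spectral mixture or Cauchy kernel.*

*(i) For each $\alpha_0<1$, one $C^\infty$ vector field gives chaotic realizations of all these kernels that have $|\alpha|\le\alpha_0$ in every plane.*

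*(ii) If $|\alpha|=1$ in every plane, no $C^2$ vector field gives a chaotic realization.*

*Proof.* The density of the block in Eq. 2 is $\hat f A^{1/2}(I-i\alpha\operatorname{sgn}(\omega)J)A^{1/2}$. It lies between $(1-|\alpha|)\hat fA$ and $(1+|\alpha|)\hat fA$. For squared-exponential and spectral mixture kernels, $\hat f=\hat g\hat g^*$, where $g$ is a row of Gaussians multiplied by sines and cosines. For the Cauchy kernel $(1+\tau^2)^{-1}$ we have $\hat f=\pi e^{-|\omega|}$, and Section 3.1 provides an envelope. Theorem 1 now gives (i).

For (ii), change coordinates by $A^{-1/2}$ in each plane. Since $(I-iJ)(I+iJ)=0$, the new kernel has $\zeta=1$, and Theorem 2 applies. ∎

The other three kernels tabulated by Rutten et al. (2020), when used in every plane, have no chaotic $C^2$ realization for any $\alpha$. The cosine and sinc kernels are band-limited, which Theorem 2 forbids. The exponential kernel is not differentiable at zero, whereas bounded solutions of a differential equation have differentiable covariance.

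### 4.2 A characterization for slowly varying envelopes

**Corollary 4.** *Let $K$ have an a.e. continuous spectral density with $\kappa^{-1}EI_M\le S\le\kappa EI_M$, where $E$ is even and positive and $\log E$ is Lipschitz. Then $K$ is realized by a $C^\infty$ vector field if and only if $M\ge3$ and $K$ is $C^\infty$. In that case the realization can be chaotic.*

*Proof.* If $K$ is smooth, then $E$ has all moments, so Section 3.1 and Theorem 1 apply when $M\ge3$. Conversely, $\int\varphi_\tau(x)x^\top d\mu$ is smooth in $\tau$. For $M\le2$, Poincaré–Bendixson theory places every ergodic measure on an equilibrium or a periodic orbit. The covariance is then periodic, whereas $K$ is nonzero and tends to zero. ∎

## 5 Discussion

Trajectories of a flow cannot be traversed backwards, but Theorem 1 shows that, in three or more dimensions, this leaves no necessary trace in kernels of our class. Non-reversible priors remain useful for fitting data that have asymmetric covariance. However, neither a small nor a large value of $\zeta<1$ settles whether those data are autonomous.

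Several earlier results are close in spirit. Riechers and Crutchfield (2019) showed that flat spectra can conceal highly structured processes. Their setting allows a hidden state, whereas here the observed vector must be the whole state. Melbourne and Gottwald (2008) proved positivity of power spectra for typical observables of hyperbolic systems. Theorem 2 assumes no uniform hyperbolicity, and uses the martingale method of Rokhlin and Sinai (1961). Lu (2026) found a different link between entropy and the direction of time, an obstruction to generating reversed chaos on an attracting set.

Our construction also borrows known ideas. Chaotic waveforms were written as sums of pulses by Corron et al. (2010). The dimension count in Appendix C follows Sauer et al. (1991), and randomized rounding and staggered quadrature pulses are standard in signal processing. Appendix E adapts the wandering-domain mechanism of Colli and Vargas (2001), developed by Kiriki et al. (2024), and we claim no novelty for that mechanism.

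The results have limits. We do not bound $\operatorname{Lip}(F)$, and our flows are not mixing. The set $\Omega$ is of saddle type, and the open set in Theorem 1(c) may be very small. Which kernels remain possible under a fixed tangling budget, or on attractors robust to noise, is left open. So is the existence of zero-entropy realizations in Corollary 3(ii).

# Appendix

## A Symbol sequences with a prescribed spectrum

Let $\theta$ be the left shift on two-sided sequences over a finite alphabet. Let $U$ be uniform on $[0,1)$ and independent of everything else. A *pulse map* assigns an $\mathbb R^M$-valued pulse $P(\xi)$ to each sequence $\xi$, and generates the signal
$$X_P(\xi,t)=\sum_{n\in\mathbb Z}P(\theta^n\xi)(t-n).$$
Since $X_P(\theta\xi,t)=X_P(\xi,t+1)$, the process $X_P(\xi,t+U)$ is stationary under any shift-invariant law.

We call $P$ *flat* if, for all $k$ and $a>0$, we have $\|P(\xi)-P(\xi')\|_k=O(e^{-an})$ uniformly over sequences that agree on $[-n,n]$. Flat maps are continuous, and hence bounded in each norm.

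Fix $0<c<C$. An *input spectrum* is an a.e. continuous Hermitian $m\times m$ function $R$ with $cI\le R\le CI$ and $R(-\omega)=\overline{R(\omega)}$.

**Proposition A.1.** *There are a finite alphabet $\mathcal A$ and a flat pulse map $P$ on $\mathcal A^{\mathbb Z}$, depending only on $G,c,C$, with the following property. For any finite list of input spectra $R_j$, there are mixing shift-invariant laws $\nu_w$, weakly continuous in the probability vector $w=(w_j)$, such that under $\nu_w$:*

- *$X_P(\eta,t)$ is centered for each $t$;*
- *$X_P(\eta,t+U)$ has spectral density $\hat G\big(\sum_jw_jR_j\big)\hat G^*$.*

We first split a spectrum into periodic pieces, and then realize each piece by a random word.

**Lemma A.2.** *There are $\beta>0$ and $0<c'<C'$, depending only on $c,C$, such that every input spectrum can be written as*
$$R(\omega)=\sum_{l\in\mathbb Z}e^{-\beta(\omega-l)^2}\sigma_l(\omega),$$
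*where each $\sigma_l$ is $2\pi$-periodic, Hermitian and a.e. continuous, with $c'I\le\sigma_l\le C'I$.*

*Proof.* Work in the Banach space of bounded, a.e. continuous Hermitian functions with the supremum norm. For $Z$ in this space, let $Z_l$ be the $2\pi$-periodic function equal to $Z$ on $[l-\pi,l+\pi)$. Separating the terms with $\omega-l\in[-\pi,\pi)$ from the rest gives
$$\sum_le^{-\beta(\omega-l)^2}Z_l=b\,(Z+\mathcal TZ),\qquad b(\omega)=\sum_{l:\ \omega-l\in[-\pi,\pi)}e^{-\beta(\omega-l)^2}\in[e^{-\beta/4},7].$$
The linear operator $\mathcal T$ has norm $O(e^{\beta/4-9\beta})$. For large $\beta$, a Neumann series solves $Z+\mathcal TZ=R/b$ with $\|Z\|\le2Ce^{\beta/4}$. Then $\|\mathcal TZ\|\to0$ as $\beta\to\infty$, uniformly in $R$. So $Z\ge(c/8)I$ for large $\beta$, and we take $\sigma_l=Z_l$. ∎

**Lemma A.3.** *There is a finite set $V\subset\mathbb C^m$, depending only on $m,c',C'$, with the following property. For each $\sigma$ as in Lemma A.2 and each integer $L\ge1$, there is a random word $a_1,\dots,a_D$ over $V$ such that:*

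- *its law is invariant under multiplying all letters by $i$;*
- *$\mathbb ED<\infty$, and the possible lengths have greatest common divisor $L$;*
- *$\mathbb E[\hat a\hat a^*]=\mathbb E[D]\,\sigma$ a.e., where $\hat a(\omega)=\sum_na_ne^{-i\omega n}$.*

*Proof.* Integrals and convolutions in this proof are over the circle, with measure $d\omega/2\pi$. Let $\mathsf F_D(\omega)=D^{-1}|\sum_{n=1}^De^{-i\omega n}|^2$ be the Fejér kernel. We claim that
$$\sigma-\tfrac{c'}2I=\sum_{j\ge1}\mathsf F_{D_j}*g_j\quad\text{a.e.},\tag{4}$$
where the $g_j\ge0$ are continuous and nonzero, and the $D_j$ are multiples of $L$.

Let $\Delta$ be bounded, a.e. continuous and uniformly positive definite. Take $\rho>0$ so small that $\Delta\ge3\rho I$. By Riemann integrability, there are finitely many disjoint intervals, covering all but measure $\rho$ of the circle, on each of which $\Delta$ oscillates by at most $\rho$. For the $k$th interval, choose a point $\omega_k$ in it and a continuous cutoff $0\le\chi_k\le1$ supported in it, so that $\int\sum_k\chi_k\ge1-2\rho$. Then
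$$g=\sum_k\chi_k\big(\Delta(\omega_k)-3\rho I\big)$$
satisfies $g\ge0$, $\Delta-g\ge2\rho I$ and $\int\operatorname{Tr}(\Delta-g)=O(\rho)$.

By Fejér's theorem, $\Delta-\mathsf F_D*g\ge\rho I$ for all large $D$. This remainder satisfies the same hypotheses as $\Delta$. For small $\rho$, its integrated trace is at most half that of $\Delta$. Iterating proves Eq. 4, and we may choose $D_1/L$ and $D_2/L$ coprime.

Put $m_j=\int\operatorname{Tr}g_j$ and $\bar m=\sum_jm_j\le mC'$. Draw, in order:

- an index $j$, with probability proportional to $m_j/D_j$;
- a frequency $\vartheta$, with density $\operatorname{Tr}g_j/m_j$;
- a vector $e$ from a measurably chosen orthonormal eigenbasis of $g_j(\vartheta)$, with probability proportional to its eigenvalue.

Consider the word $b_n=\sqrt{\bar m}\,e^{i\vartheta n}e$, for $1\le n\le D=D_j$. Given $j$, we have $\mathbb E[\hat b\hat b^*]=(\bar mD_j/m_j)\,\mathsf F_{D_j}*g_j$. Also $\mathbb ED=\bar m/\sum_j(m_j/D_j)<\infty$. Averaging over $j$ gives $\mathbb E[\hat b\hat b^*]=\mathbb E[D](\sigma-\frac{c'}2I)$.

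Now replace each real and imaginary coordinate of the word, independently, by a random point of the grid of spacing $\sqrt{c'}/2$, with the same mean and with variance exactly $c'/4$. To do so, round without bias to a neighboring grid point, which gives variance at most $c'/16$. Then add a symmetric step of one grid spacing with the appropriate probability. This adds $\mathbb E[D]\frac{c'}2I$ to the spectrum. Finally, multiply the whole word by a uniform power of $i$. All letters lie in a fixed bounded part of the grid. ∎

*Proof of Proposition A.1.* Let $p_l\propto(1+l^2)^{-1}$ be a probability distribution on $\mathbb Z$. Let $g$ be the Gaussian with $\hat g(\omega)=e^{-\beta\omega^2/2}$, and set
$$h_l=\sqrt{2/p_l}\;G*\big(g\,e^{il\,\cdot}\big).$$
Repeated integration by parts shows that each $\|h_l\|_k$ decays faster than any power of $|l|$.

Match the integers $0,1,-1,2,\dots$ with the binary words listed by increasing length, starting with the empty word. A word of length $n$ then corresponds to an $l$ with $1+|l|\ge2^{n-1}$. The *label* of $l$ is the symbol $\#$ followed by its word.

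Take $\mathcal A=V\times\{\#,0,1\}$. Given $\eta\in\mathcal A^{\mathbb Z}$, find the last $\#$ at or before site 0 and the first $\#$ after site 0. The word between them determines $l$. Set $P(\eta)=\operatorname{Re}(h_la_0)$, where $a_0$ is the $V$-component of $\eta_0$. If either $\#$ is missing, set $P(\eta)=0$.

Suppose two sequences agree on $[-n,n]$. Either they have the same pulse, or each of their pulses is zero or has $1+|l|\ge2^{n-1}$. Hence $P$ is flat.

Apply Lemma A.2 to $R_j$ to obtain $\sigma_{jl}$. A *block of type $(j,l)$* is the word given by Lemma A.3 for $\sigma_{jl}$, with $L$ the length of the label of $l$, accompanied by repetitions of that label. Write $\bar D_{jl}$ for its mean length. The block emits the signal $y(t)=\sum_n\operatorname{Re}(h_l(t-n)a_n)$. Invariance under $i$ removes the cross terms between $\omega$ and $-\omega$, so
$$\mathbb E[\hat y\hat y^*]=\frac{\bar D_{jl}}{2p_l}\,\hat G\Big[e^{-\beta(\omega-l)^2}\sigma_{jl}(\omega)+e^{-\beta(\omega+l)^2}\,\overline{\sigma_{jl}(-\omega)}\Big]\hat G^*.\tag{5}$$

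Let $\nu_w$ be the stationary concatenation of independent blocks, whose types have probabilities proportional to $w_jp_l/\bar D_{jl}$. Given their types and positions, the blocks emit independent centered signals. Only products within a block therefore contribute to the covariance, which equals $\mathbb E\int y(t+\tau)y(t)^\top dt$ divided by the mean block length. Summing Eq. 5, and using $\overline{R_j(-\omega)}=R_j(\omega)$, gives the stated spectral density.

The current block and the position within it form an irreducible, positive recurrent Markov chain on a countable set. It is aperiodic because the label of 0 has length one. So $\nu_w$ is mixing. The stationary distribution of the chain and the law of the next block are continuous in $w$ in total variation, which gives weak continuity. ∎

## B A horseshoe carrying the sequences

Fix an integer $N\ge1$ and use the alphabet $\mathcal B=\mathcal A^N\times\{\pm1\}$. A sequence is $\xi=(\eta^1,\dots,\eta^N,r)$, and we call the $r_n$ its *signs*. Number the elements of $\mathcal A^N$. Give each letter of $\mathcal B$ the digit $\gamma=3\times\text{number}+\text{sign}$, so that the digits are distinct integers. Put $B=2\max|\gamma|$.

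Choose $\lambda$ such that
$$Be^{-\lambda}<\tfrac13,\qquad\lambda>4\log|\mathcal B|,\qquad\operatorname{rank}\hat G(\omega\pm i\lambda)=M\ \text{ for all real }\omega.$$
The last condition excludes only countably many $\lambda$, because $\hat G$ is entire and has a nonzero $M\times M$ minor. Define
$$u(\xi)=\sum_{n\ge0}\gamma(\xi_n)e^{-\lambda n},\qquad s(\xi)=\sum_{n\ge0}\gamma(\xi_{-n-1})e^{-\lambda n}.$$
The map $(u,s)$ identifies $\mathcal B^{\mathbb Z}$ with a product $\mathcal C$ of two Cantor sets. Distinct cylinders on $[-n,n]$ are at distance at least $e^{-\lambda n}/3$, and have diameter $O(e^{-\lambda n})$.

The shift acts on $\mathcal C$ through the affine branches
$$(u,s)\mapsto\big(e^\lambda(u-\gamma),\ e^{-\lambda}s+\gamma\big)\quad\text{on }\{|u-\gamma|\le\tfrac13,\ |s|\le B\}.\tag{6}$$
These preserve orientation, and have disjoint domains and disjoint images. By the disc theorem (Hirsch, 1976, Chapter 8), they extend to a diffeomorphism $\Theta$ of the plane.

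Let $\mathcal N$ be the oriented 3-manifold obtained from $\mathbb R^2\times\mathbb R$ by identifying $(z,t+1)$ with $(\Theta z,t)$. The flow $\partial_t$ has a compact hyperbolic invariant set $\Lambda$, the image of $\mathcal C\times\mathbb R$. Its upper box dimension satisfies
$$\dim\Lambda\le1+2\log|\mathcal B|/\lambda<3/2.\tag{7}$$
Each signal $X_P$ is a function on $\Lambda$.

**Lemma B.1.** *Let $P=P_0+uP_1+sP_2$, with $P_0,P_1,P_2$ flat. Then $X_P$ extends to a $C^\infty$ map on $\mathcal N$, and on $\Lambda$*
$$\partial_uX_P=\sum_ne^{\lambda n}P_1(\theta^n\xi)(t-n),\qquad\partial_sX_P=\sum_ne^{-\lambda n}P_2(\theta^n\xi)(t-n).\tag{8}$$

*Proof.* By telescoping, each $P_i$ is a sum over $j\ge0$ of maps that depend only on the sites $[-j,j]$ and have norms $O(e^{-aj})$ for every $a$. Moreover, $u(\theta^n\xi)-e^{\lambda n}u(\xi)$ and $s(\theta^n\xi)-e^{-\lambda n}s(\xi)$ depend only on the sites $[-|n|,|n|]$, and are $O(e^{\lambda|n|})$.

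For bounded $t$, the $(n,j)$ term of $X_P$ is therefore affine in $(u,s)$ on each cylinder of radius $j+|n|$. Its coefficients and their $t$-derivatives are $O(e^{-a(j+|n|)})$ for every $a$.

Extend this term using cutoffs with disjoint supports that equal one near each cylinder. Their $C^k$ norms are $O(e^{k\lambda(j+|n|)})$, so the extended series converges in every $C^k$. Termwise differentiation gives Eq. 8. Patch these local extensions with a partition of unity in $t$. The derivatives on $\Lambda$ are unchanged, since $\mathcal C$ is a product of perfect sets. ∎

## C Removing the crossings

Let $P$ be the map of Proposition A.1. The uncorrected signal $X_0$ is generated by the flat pulse map
$$\xi\mapsto N^{-1/2}\sum_{i=1}^NP(\eta^i)(\,\cdot-i/N).$$

A *correction* is a finite sum $Q(\xi)=\sum_jb_j(\xi)q_j$ with $q_j\in C_c^\infty(\mathbb R,\mathbb R^m)$, in which each $b_j$ has the form
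$$(\text{a function of the sites }[-n,n])\times r_{n+1}r_{n+2}\times(1,\ u\text{ or }s)\tag{9}$$
for some $n\ge0$. We write $Y_Q$ for the signal generated by $G*Q$. Lemma B.1 applies to it. Call a shift-invariant law *randomized* if the signs are independent, uniform, and independent of $\eta^1,\dots,\eta^N$.

**Lemma C.1.** *Under any randomized law, $Y_Q(\xi,t+U)$ is centered, is uncorrelated with $X_0$ at all lags, and has spectral density $\hat GR_Q\hat G^*$. For fixed $Q$, the function $R_Q$ depends continuously on the law, and ranges in a finite-dimensional real space $\mathcal W$ of bounded continuous Hermitian functions satisfying $W(-\omega)=\overline{W(\omega)}$. Moreover,*
$$\|Q\|=\sup_{\text{randomized laws}}\ \sup_\omega\|R_Q(\omega)\|^{1/2}$$
*is a finite seminorm on corrections.*

*Proof.* Condition on $\eta^1,\dots,\eta^N$ and expand in products of distinct signs. The first two factors in Eq. 9 give products of at least two signs from a fixed window. The third factor is affine in the signs, so it adds or removes at most one sign. Thus $b_j$ has conditional mean zero, which proves the first two claims.

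For large $|n|$, the windows of $b_j\circ\theta^n$ and $b_k$ are disjoint. Each term of their product then contains at least $4-2$ signs, and has mean zero. Hence
$$R_Q(\omega)=\sum_{j,k}\sum_n\mathbb E\big[b_j(\theta^n\xi)\,b_k(\xi)\big]\,e^{-i\omega n}\,\hat q_j(\omega)\hat q_k(\omega)^*$$
is a finite sum. Its coefficients are expectations of bounded continuous functions. Finally, for each $v\in\mathbb C^m$, the expression $v^*R_Q(\omega)v$ is a nonnegative quadratic form in $Q$, so its square root is a seminorm. ∎

**Lemma C.2.** *Let $a\in\{0,\lambda,-\lambda\}$ and $h\in C_c^\infty(\mathbb R,\mathbb R^M)$. There are $q\in C_c^\infty(\mathbb R,\mathbb R^m)$ for which $e^{at}(G*q-h)$ is arbitrarily small in Schwartz space.*

*Proof.* Put $G_a=e^{at}G$, so that $e^{at}(G*q)=G_a*(e^{at}q)$. By the choice of $\lambda$, the matrix $\hat G_a$ has a smooth right inverse $\hat G_a^*(\hat G_a\hat G_a^*)^{-1}$ on the real line. Every real Schwartz function with compactly supported Fourier transform is therefore $G_a*q'$ for a real Schwartz $q'$. Such functions are dense, and $q'$ can be approximated by compactly supported functions. ∎

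**Lemma C.3.** *Let $Z$ be a compact metric space of upper box dimension less than 3, and let $y_0,\dots,y_k:Z\to\mathbb R^3$ be Lipschitz. Suppose that $y_1(z),\dots,y_k(z)$ span $\mathbb R^3$ for every $z$. Then $y_0+\sum a_jy_j$ has no zero for almost every $a\in\mathbb R^k$.*

*Proof.* Restrict $a$ to a bounded set, and cover $Z$ by $o(\rho^{-3})$ balls of radius $\rho$. A zero in a ball forces the value at its center to be $O(\rho)$. By compactness the spanning is uniform, so this confines $a$ to a set of measure $O(\rho^3)$. Let $\rho\to0$. ∎

**Proposition C.4.** *For every $\delta>0$ there is a correction $Q$, with $\|Q\|^2\le\delta$, such that the first three coordinates of $X=X_0+Y_Q$ extend to an orientation-preserving diffeomorphism from a neighborhood of $\Lambda$ onto an open subset of $\mathbb R^3$.*

*Proof.* We consider only the first three coordinates, and pad target pulses with zeros. We add three corrections in turn, each of arbitrarily small seminorm.

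*Step 1: nonzero velocity.* Fix $(\xi,t)\in\Lambda$. Take a target $h$ supported within distance $1/2$ of $t$, with any prescribed value of $h'(t)$. By Lemma C.2, some correction $r_1r_2\,q$ has velocity close to $\pm h'(t)$ at $(\xi,t)$. By compactness, finitely many such corrections have velocities spanning $\mathbb R^3$ at every point of $\Lambda$.

Lemma C.3 gives a small combination of them such that the corrected signal $X_1$ has velocity $v=\partial_tX_1\ne0$ on $\Lambda$. Its pulse map is flat, so $\partial_uX_1=\partial_sX_1=0$ on $\Lambda$.

*Step 2: invertible derivative.* By Eq. 7, the directions $\pm v/|v|$ do not cover the unit sphere. Choose a unit vector $e$ that is never parallel to $v$, and set $e'(\xi,t)=v(\xi,t)\times e$. Let $\chi$ be smooth, positive on $(-\frac12,\frac12)$ and zero elsewhere. Define
$$h_1(\xi,t)=\chi(t)\,e+\chi(t-\tfrac12)\,e'(\xi,t),\qquad h_2(\xi,t)=\chi(t)\,e'(\xi,t)-\chi(t-\tfrac12)\,e.$$

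For large $n$, replacing the letters of $\xi$ outside $[-n,n]$ by a fixed letter changes $h_1$ and $h_2$ uniformly little, and leaves only finitely many targets. Apply Lemma C.2 to each of them with $a=\mp\lambda$. We obtain a correction $Q'$ with $G*Q'=uP_1+sP_2$ and
$$e^{-\lambda t}P_1(\xi)(t)\approx r_{n+1}r_{n+2}\,h_1(\xi,t),\qquad e^{\lambda t}P_2(\xi)(t)\approx r_{n+1}r_{n+2}\,h_2(\xi,t).$$
The errors are bounded by an arbitrarily small multiple of $(1+t^2)^{-1}$, uniformly in $\xi$. By Eq. 8, with arbitrarily small uniform error,
$$e^{-\lambda t}\partial_uY_{Q'}\approx a_1e+a_2e',\qquad e^{\lambda t}\partial_sY_{Q'}\approx a_1e'-a_2e,$$
where $a_1=\sum_k\pm\chi(t-k)$ and $a_2=\sum_k\pm\chi(t-k-\frac12)$.

Each of these two sums has at most one nonzero term, and they never vanish together. Thus $a_1^2+a_2^2$ has a positive lower bound that depends neither on the signs nor on $n$. Since
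$$\det\big(v,\ a_1e+a_2e',\ a_1e'-a_2e\big)=(a_1^2+a_2^2)\,|v\times e|^2,$$
we can arrange that $\det(v,\partial_uY_{Q'},\partial_sY_{Q'})>0$ on $\Lambda$. The Jacobian determinant of $X_2=X_1+\rho Y_{Q'}$ on $\Lambda$ is
$$\rho^2\det\big(v+\rho\,\partial_tY_{Q'},\ \partial_uY_{Q'},\ \partial_sY_{Q'}\big),$$
which is positive for small $\rho>0$.

*Step 3: injectivity.* By compactness there is $\rho_0>0$ with the following property. Every map sufficiently $C^1$-close to $X_2$ near $\Lambda$ has positive Jacobian on $\Lambda$, and separates distinct points of $\Lambda$ at distance at most $\rho_0$. Let $Z$ be the set of pairs in $\Lambda^2$ at distance at least $\rho_0$. By Eq. 7, $\dim Z<3$.

Fix $(z,z')\in Z$, with $z=(\xi,t)$. In Eq. 9, take the indicator of a long cylinder around $\xi$ as the first factor, and 1 as the third. Take a target $h$ supported very near $t$. The signal generated by this target equals $\pm h(t)$ at $z$ and vanishes at $z'$. By Lemma C.2, the differences $Y_Q(z)-Y_Q(z')$ therefore span $\mathbb R^3$ as $Q$ varies.

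By compactness, finitely many corrections suffice for all of $Z$. Lemma C.3 gives a small combination of them that makes the signal injective on $\Lambda$. Finally, a local diffeomorphism that is injective on a compact set is injective on a neighborhood of that set. ∎

## D Proof of Theorem 1(a) and (b)

Apply Proposition A.1 with $c=1/(2\kappa)$ and $C=2\kappa$. Fix $N$ and $\delta\le1/(4\kappa)$, to be specified at the end. Take $Q$ and $X$ from Proposition C.4. None of these objects depends on $K$.

**The vector field.** Write $X=(X',X'')\in\mathbb R^3\times\mathbb R^{M-3}$. Let $F'$ be the push-forward of $\partial_t$ by $X'$, and put $H=X''\circ(X')^{-1}$. Near $\Omega=X(\Lambda)$, define
$$F(x',x'')=\Big(F'(x'),\ \ DH(x')F'(x')-\big(x''-H(x')\big)\Big).\tag{10}$$
Multiply it by a compactly supported cutoff equal to one near $\Omega$. The graph of $H$ is locally invariant and attracting. Hence $X$ conjugates the flow on $\Lambda$ to the flow on $\Omega$, and $\Omega$ is uniformly hyperbolic.

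**The measure.** Given $K\in\mathcal K(G,\kappa)$, put $\hat G^+=\hat G^*(\hat G\hat G^*)^{-1}$ and
$$R=\hat G^+S(\hat G^+)^*+I-\hat G^+\hat G.$$
Then $\hat GR\hat G^*=S$. Since $\hat G^+\hat G$ is an orthogonal projection, Eq. 3 gives $\kappa^{-1}I\le R\le\kappa I$.

Give the space $\mathcal W$ of Lemma C.1 the supremum norm. Choose a convex polytope in $\mathcal W$ that contains the closed ball of radius $\delta$ and lies in the ball of radius $2\delta$. If its vertices are $W_j$, then each $R-W_j$ is an input spectrum. Let $\nu_w$ be the laws given by Proposition A.1 for this list.

Let $\mu_w$ be the randomized law under which $\eta^1,\dots,\eta^N$ are independent with law $\nu_w$. Given $U$, the $N$ summands of $X_0$ are independent and centered. By Lemma C.1, the process $X(\xi,t+U)$ has spectral density
$$\hat G\Big(R-\sum_jw_jW_j+R_Q(\mu_w)\Big)\hat G^*.\tag{11}$$

The map $w\mapsto R_Q(\mu_w)$ is continuous and takes values in the polytope. A triangulation using only the vertices $W_j$ provides continuous barycentric coordinates on the polytope. Composing the two gives a continuous self-map of the simplex of probability vectors. At a Brouwer fixed point, $R_Q(\mu_w)=\sum_jw_jW_j$, and Eq. 11 equals $S$.

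Let $\mu_K$ be the law of $X(\xi,U)$ at this fixed point. A product of mixing laws is mixing, so the suspension of $\mu_w$ is ergodic. The signs give it entropy at least $\log2$. This proves (a).

**Closeness to the Gaussian process.** Write $y_i(t)=X_P(\eta^i,t)$, so that
$$x(t)=N^{-1/2}\sum_{i=1}^Ny_i(t+U-i/N)+Y_Q(\xi,t+U).$$
The $y_i$ and their derivatives are bounded by a constant depending only on $G$ and $\kappa$. The covariance of the last term is $O(\delta)$ at every lag.

The function $\mathbb E[y_1(t)y_1(t')^\top]$ is uniformly Lipschitz, and is unchanged when both arguments increase by one. Given $U$, the covariance of the first term is a Riemann sum for the average of this function over one period. It therefore equals $K(t-t')+O(N^{-1}+\delta)$.

Fix finitely many times, and a test function with bounded derivatives up to order three. Lindeberg's replacement argument, applied conditionally on $U$, shows that the expectations under $x$ and under $\mathcal{GP}(0,K)$ differ by $O(N^{-1/2}+\delta^{1/2})$. The constant is uniform over $K\in\mathcal K(G,\kappa)$. By smoothing, the finite-dimensional laws converge uniformly in the bounded-Lipschitz metric as $N\to\infty$ and $\delta\to0$.

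Both processes satisfy $\mathbb E|\dot x|^2\le\frac\kappa{2\pi}\int\omega^2\|\hat G\|_{\rm F}^2\,d\omega$. By Cauchy–Schwarz, linear interpolation on a grid of mesh $\rho$ has expected uniform error $O(\sqrt{\rho T})$ on $[0,T]$. Choosing first $\rho$, and then $N$ and $\delta$, proves (b). These choices depend only on $G,\kappa,T,\varepsilon$. ∎

## E Proof of Theorem 1(c)

We add one branch to the horseshoe. It catches an orbit as it leaves, and returns it so that it follows a longer word.

**The itinerary.** Fix a letter, and let $(u_*,s_*)$ be the fixed point of its branch. For large $k$, form a word of length $k$ that begins and ends with $\lceil\sqrt k\rceil$ copies of this letter. Fill the middles of successive words with consecutive segments of one sequence that is generic for the law $\mu_w$ found in Appendix D.

Let $\Theta_k$ be the composition of the affine maps in Eq. 6 along the $k$th word. It acts separately on $u$ and $s$, with slopes $e^{\lambda k}$ and $e^{-\lambda k}$. If the initial $s$ and the final $u$ lie in $[-B,B]$, then all intermediate points lie in the domains of the corresponding branches.

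Put $\varrho=e^{-\lambda}/2$. Define $u_k$ and $s_k$ by
$$z_k=\Big(u_k,\ \tfrac12-\tfrac{\varrho}{k-1}\Big),\qquad\Theta_k(z_k)=\Big(\tfrac12+\tfrac1k,\ s_k\Big).$$
The repeated letters at the two ends give $|u_k-u_*|+|s_k-s_*|=O(e^{-\lambda\sqrt k})$.

Consequently there is a $C^\infty$ function $\psi$ with $\psi(0)=0$ and
$$\psi(y)=u_{k+1}-u_*-\varrho(s_k-s_*)\quad\text{whenever }|y-1/k|\le1/(4k^2).$$
Indeed, the gaps between these intervals have length of order $k^{-2}$, while the prescribed values decay faster than any power of $k$. The new branch is
$$\Phi(u,s)=\Big(u_*+\varrho(s-s_*)+\psi(u-\tfrac12),\ \ \tfrac12-\varrho(u-\tfrac12)\Big).$$
It is a diffeomorphism with Jacobian $\varrho^2$, and it sends $\Theta_k(z_k)$ to $z_{k+1}$.

A small disc around $(\frac12,s_*)$ is disjoint from the domains in Eq. 6. Its image, near $(u_*,\frac12)$, is disjoint from their images. We may therefore choose the extension $\Theta$ to equal $\Phi$ on this disc. This changes nothing near $\Lambda$.

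**An open set following it.** Let $B_k$ be the box centered at $z_k$ with half-widths $(2^{-k}e^{-\lambda k},\,2^{-k})$. Then $\Theta_k(B_k)$ has half-widths $(2^{-k},\,2^{-k}e^{-\lambda k})$. For large $k$, the map $\Phi$ is affine on this image, where it exchanges the two half-widths and multiplies them by $\varrho$. Hence
$$\Theta^{k+1}(B_k)\subset B_{k+1}.$$

Every orbit starting in $B_k$ thus follows all the later words. At a time at least $n$ steps from the ends of a middle segment, it is within $O(e^{-\lambda n})$ of the corresponding point of the generic orbit. For each $n$ these times have density one. So the empirical measures converge to $\mu_w$, and those of the flow converge to its suspension.

Let $\Gamma$ be the flow orbit through $(\frac12,s_*)$. It is disjoint from $\Lambda$, and both of its ends approach the periodic orbit through $(u_*,s_*)$. Thus $\Lambda'=\Lambda\cup\Gamma$ is compact. As the words lengthen, points at a bounded time from a passage through $\Phi$ approach $\Gamma$, while points far from any passage are close to $\Lambda$. For large $k$, the forward orbit of $B_k$ therefore stays in any prescribed neighborhood of $\Lambda'$.

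**Extending the embedding.** Choose a compact arc $I\subset\Gamma$ such that $X'$ is already an embedding near the closure of $\Lambda'\setminus I$. The image of that closure has Hausdorff dimension less than 2. By general position, there is a smooth embedded arc in $\mathbb R^3$ that agrees with $X'|_I$ near the two endpoints and whose interior avoids this image.

Extend $X'$ by mapping a thin tube around $I$ to a tube around the new arc. The framings can be matched at both ends because $X'$ preserves orientation at both. After shrinking the neighborhoods, we obtain a local diffeomorphism that is injective on $\Lambda'$, and hence an embedding near $\Lambda'$.

Extend $X''$ smoothly in any way, and define $F_K$ by Eq. 10, with a cutoff equal to one near $X(\Lambda')$. Then $F_K=F$ near $\Omega$. For large $k$, thicken the image of the interior of $B_k$ slightly in the flow direction and in the contracting directions $x''$. This is the required open set.

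Finally, $x\mapsto\varphi_\tau(x)x^\top$ is continuous, so its time average converges to its integral against $\mu_K$, which is $K(\tau)$. ∎

## F Proof of Theorem 2

Cut off the field away from the support of $\mu$, and regard it as a field on a large torus. Translate coordinates so that $\mu$ is centered. All but countably many time-$t$ maps of an ergodic flow are ergodic (Pugh and Shub, 1971). After rescaling time, we may assume that $\varphi_1$ is ergodic.

We use the following result of Ledrappier and Young (1985, Lemma 3.1.1 and Corollary 5.3). For an ergodic measure of positive entropy of a $C^2$ diffeomorphism $\varphi_1$ of a compact manifold, there is a measurable partition $\mathcal P$ with these properties:

- Almost every atom lies in a forward image of a local unstable manifold.
- The $\sigma$-algebras $\mathcal F_n$ generated by $\varphi_{-n}\mathcal P$ increase to the full $\sigma$-algebra.
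- The conditional entropy of $\varphi_{-1}\mathcal P$ given $\mathcal P$ equals the entropy of $\mu$. In particular, $\mathcal F_1\ne\mathcal F_0$.

By the first property, there is $\lambda_0>0$ such that, for almost every $z$,
$$\operatorname{diam}\varphi_t(\mathcal P(z))\le C(z)e^{\lambda_0t}\qquad(t\le0).\tag{12}$$

**A signal that decays in the past.** Using conditional measures, define the bounded, continuous, real random function
$$Y(t)=\mathbb E[x(t)\mid\mathcal F_1]-\mathbb E[x(t)\mid\mathcal F_0].$$
Both terms average $x(t)$ over subsets of the same atom of $\mathcal P$. By Eq. 12, $|Y(t)|\le C(z)e^{\lambda_0t}$ for $t\le0$.

The successive martingale differences of $x(t)$ are $Y(t-n)\circ\varphi_n$. If $Y$ vanished identically almost surely, then $x(0)$ would be $\mathcal F_0$-measurable. Since $x(0)$ is the full state, this would give $\mathcal F_1=\mathcal F_0$. Hence $Y\not\equiv0$ with positive probability.

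Bessel's inequality gives $\sum_n\mathbb E|Y(t-n)|^2\le\mathbb E|x(0)|^2$. Integrating over $t\in[0,1]$ shows that $\mathbb E\|Y\|_{L^2}^2<\infty$. For any Schwartz function $\psi:\mathbb R\to\mathbb C^M$, Bessel's inequality also gives
$$\mathbb E\Big|\int\psi^*x\,dt\Big|^2\ge\sum_n\mathbb E\Big|\int\psi(t)^*Y(t-n)\,dt\Big|^2.$$
Average this over the translates of $\psi$ by $[0,1]$. The left side is unchanged, by stationarity. By Plancherel's theorem, the right side becomes $\frac1{2\pi}\mathbb E\int|\hat\psi^*\hat Y|^2d\omega$. Since $\psi$ is arbitrary, the density $S$ of the absolutely continuous part of the spectral measure satisfies
$$S(\omega)\ge\mathbb E\big[\hat Y(\omega)\hat Y(\omega)^*\big]\quad\text{a.e.}$$
By Fubini's theorem, almost surely
$$\hat Y(\omega)\in\operatorname{range}S(\omega)\quad\text{for a.e. }\omega.\tag{13}$$

**The spectrum has no gaps.** The transform of $Y\mathbf 1_{t\ge0}$ belongs to the Hardy space of the lower half-plane. The transform of $Y\mathbf 1_{t<0}$ is analytic for $\operatorname{Im}\omega>-\lambda_0$. So $\hat Y$ is the nontangential boundary value of a function analytic in the strip $-\lambda_0<\operatorname{Im}\omega<0$.

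If $S$ vanished on a set of positive measure, then so would $\hat Y$, by Eq. 13. The Luzin–Privalov uniqueness theorem would give $Y\equiv0$ almost surely, a contradiction.

**The index is less than one.** Suppose that $K$ is square-integrable and $\zeta=1$. By Eq. 1, $\operatorname{Tr}S\bar S=0$ a.e., so the ranges of $S$ and $\bar S$ are orthogonal. By Eq. 13, almost surely $\hat Y^\top\hat Y=0$ a.e. In the time domain this reads
$$\sum_{j=1}^MY_j*Y_j=0.$$

For $0<a<\lambda_0$, the function $e^{-at}Y(t)$ is integrable. Multiplying the last identity by $e^{-at}$ and integrating gives
$$\sum_{j=1}^M\Big(\int e^{-at}Y_j(t)\,dt\Big)^2=0.$$
Each integral is real, so each vanishes for all $a\in(0,\lambda_0)$. By uniqueness of the Laplace transform, $Y\equiv0$ almost surely. This contradiction completes the proof. ∎
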